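\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}

\title{Sharp Replication Bounds for Running Gaussian-Noise\\
Optimization Algorithms on Quantile Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees in simulation optimization are proved for unbiased Gaussian
observations with known covariance. Sample quantiles do not have these
properties. We determine how many replications it takes to remove this mismatch
for all algorithms at once. Suppose that replications are independent and that,
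near the quantiles of interest, the distribution functions have $\beta\ge2$
bounded derivatives and densities bounded below, with known uniform bounds.
Then any adaptive algorithm that uses $N$ Gaussian observations at $D$ design
points can be run on the quantile functions, with total variation error
$\delta$, using $O(N+\sqrt{DN}\,(N/\delta^2)^{1/(4\beta)})$ replications in
expectation. For $\delta\le0.01$ and large $N/\delta^2$, this order is optimal
in the worst case over algorithms. For $\beta=2$ and fixed $\delta$, the cost is
therefore linear exactly when $D=O(N^{3/4})$, and it is of order $N^{9/8}$ when
$D=N$. We construct an optimization problem on which every method pays the
latter price. For bounded losses that are smooth over the relevant range, we
also treat every average of quantiles over a compact range of levels, up to
logarithmic factors in cost and accuracy, and we show that Conditional
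Value-at-Risk has only a polylogarithmic overhead.
\end{abstract}

\section{Introduction}

Quantiles of a loss distribution are a standard way to express risk. Let $L(x)$
be the random loss returned by a simulator at design $x\in\mathcal X$, with
distribution function $F_x$ and quantile function
$Q_x(u)=\inf\{y:F_x(y)\ge u\}$. Given levels $0<\alpha_1<\dots<\alpha_m<1$, the
problem is
\begin{equation}\label{objective}
\min_{x\in\mathcal X}\ Q_x(\alpha_m),
\end{equation}
and the lower levels may be used to guide the search. The theory for optimizing
a mean is far more developed than the theory for \eqref{objective}. We ask how
much of it can be carried over, and at what cost.

\subsection{Motivation}

Wang, Ng and Haskell (2019) solve \eqref{objective} by adapting a method built
for means. They compute sample quantiles at the $m$ levels and pass them to a
stochastic co-kriging model, which treats them as the true quantiles plus
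centered Gaussian noise. Their convergence theorem assumes that the noise
covariance is known, and they point out that the case of an estimated covariance
had only been examined numerically. In closing, they suggest that other
algorithms for means could be adapted in the same way and might keep their good
properties. They also ask about Conditional Value-at-Risk (CVaR) and other risk
measures.

One could pursue this program by reanalyzing each algorithm with biased,
non-Gaussian inputs of unknown covariance. We instead change the inputs so that
the Gaussian model holds, up to a small error in the law of the entire run. Every
probability statement about every algorithm then transfers with no further
analysis. The remaining question is the number of replications this needs.

\subsection{Literature Review}

Stochastic kriging (Ankenman et al.\ 2010) has been applied to sample quantiles
by Chen and Kim (2016), and Plumlee and Tuo (2014) give a related emulator.
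Methods designed for \eqref{objective} include the tree search of Torossian et
al.\ (2019), the Bayesian methods of Picheny et al.\ (2020) and the local search
of Hu et al.\ (2023). Their guarantees, where available, concern a particular
algorithm.

Transferring all procedures from one model to another is the idea behind Le Cam's
(1964) deficiency. The closest result we know is due to Cai and Zhou (2009). For
regression on a fixed grid with identically distributed symmetric errors, they
show that the medians of $n^{2/3}/\log n$ bins are asymptotically equivalent to
Gaussian observations. We allow adaptive designs, arbitrary levels and an
unrelated loss distribution at each design, and we prove a matching lower bound.
Stein (1945) used sequential sampling to obtain an error law free of an unknown
variance, for normal data. Brennan et al.\ (2018) and Lou et al.\ (2024) use
rejection sampling to convert between parametric models.

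Our constructions borrow from two further lines of work. The first is the
Bernoulli factory (Keane and O'Brien 1994, Nacu and Peres 2005), including the
Poisson acceptance step of Beskos et al.\ (2006). The second is randomized
multi-level debiasing (Rhee and Glynn 2015). Blanchet et al.\ (2019) use it to
obtain unbiased quantile estimators with finite variance and finite expected cost.
Those properties suffice for some algorithms, but they do not give a Gaussian law.

\subsection{Illustration \& Contributions}

The following informal calculation shows where the exponent $9/8$ comes from.
Perturb a uniform loss using two unknown signs $a$ and $b$. The first moves
probability of order $h$ from one side of the quantile to the other. The second
changes the density by order $h$ on a window of width $h$ near the quantile, which
keeps the derivative of the density bounded. The quantile then contains an
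interaction term of order $ab\,h^2$. One Gaussian observation of it yields a guess
whose correlation with $ab$ is of order $h^2$.

Replications reveal $a$ and $b$ separately. With $n$ of them, the attainable
correlations are of order $\sqrt n\,h$ and $\sqrt n\,h^{3/2}$, and the correlation
with $ab$ is only their product $nh^{5/2}$. Matching one Gaussian observation thus
takes $n\approx h^{-1/2}$. Over $N$ designs, a correlation of $h^2=N^{-1/2}$ is
detectable, and this gives $n\approx N^{1/8}$.

We prove that this obstruction determines the cost. Under the smoothness condition
of Assumption~\ref{ass}, our contributions are the following.
\begin{enumerate}
\item We give one procedure that runs any Gaussian-noise algorithm on quantile
functions, jointly over the $m$ levels and with a prescribed covariance. The
leading term of its cost has the efficient constant, up to a factor $1+\eta$. A
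version with no horizon preserves every almost sure property.
\item We prove that the order of its cost is optimal in the worst case, with no
logarithmic gap. We also construct problems on which optimizing a quantile is
polynomially harder than optimizing the same function under Gaussian noise.
\item For bounded losses that are smooth over the whole range of levels, we
characterize the averages of quantiles whose cost is $N^{1+o(1)}$. We also show
that CVaR has this property.
\end{enumerate}

Section 2 sets up the model. Section 3 constructs the Gaussian inputs, and
Section 4 uses them to run an arbitrary algorithm. Section 5 states the lower
bounds, Section 6 treats other risk measures, and Section 7 concludes. All proofs
are in the appendices.

\section{A Review of the Gaussian Observation Model}

A \emph{replication} at $x$ is a new independent draw from $F_x$. Cost means the
number of replications, and auxiliary random numbers are free. For a distribution
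function $F$, write $Q$ for its quantile function, $v_l=Q(\alpha_l)$,
$v=(v_1,\dots,v_m)$ and $f_l=F'(v_l)$.

\begin{assumption}\label{ass}
An integer $\beta\ge2$ and constants $\kappa\ge2$ and
$0<r\le\min(\alpha_1,1-\alpha_m)/10$ are known. Every $F_x$ lies in the class
$\cF$ of distribution functions $F$ that have $\beta$ continuous derivatives on
each interval $[v_l-r,v_l+r]$ and satisfy there
\[
F'\ge1/\kappa,\qquad |F^{(i)}|\le\kappa\quad(1\le i\le\beta).
\]
\end{assumption}

The case $\beta=2$ is a uniform version of the density condition in Wang et al.\
(2019). We assume no moments and no relation between different designs. Throughout,
$c$, $C$, $M_0$ and $D_0$ are positive constants that depend only on the levels,
$\beta$, $\kappa$, $r$, and the tolerance $\eta$ where it appears.

Let $Z(x)=(Q_x(\alpha_1),\dots,Q_x(\alpha_m))$. In the \emph{Gaussian model}, the
$t$th query, made at $x_t$, returns
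\begin{equation}\label{gauss}
Y_t=Z(x_t)+\epsilon_t,\qquad \epsilon_t\sim\cN(0,\Sigma(x_t))\ \text{given the past}.
\end{equation}
Here $\Sigma(x)$ is known and has eigenvalues in $[1/\kappa,\kappa]$. This is the
observation model of stochastic co-kriging.

An \emph{$(N,D)$-algorithm} is any adaptive, possibly randomized rule that always
makes at most $N$ queries, at no more than $D$ distinct designs. Its
\emph{transcript} consists of its queries, observations and output. A
\emph{$\delta$-emulation} of it uses only replications and produces a transcript
within total variation distance $\delta$ of the transcript under \eqref{gauss},
for every simulator satisfying Assumption~\ref{ass}. The quantity we study is
\[
\cR(N,D,\delta)=\sup_{(N,D)\text{-algorithms}}\ \
\inf_{\delta\text{-emulations}}\ \ \sup_{\text{simulators}}\ \E[\text{cost}],
\]
where the first supremum also ranges over $\mathcal X$ and $\Sigma(\cdot)$.

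The asymptotic covariance matrix of the sample quantiles (Bahadur 1966) and its
size relative to $\Sigma$ are
\begin{equation}\label{V}
V_{jl}=\frac{\min(\alpha_j,\alpha_l)-\alpha_j\alpha_l}{f_jf_l},\qquad
\lambda=\lambda_{\max}(\Sigma^{-1}V).
\end{equation}
We write $\lambda(x)$ for the value at design $x$. It lies in $[c,C]$, and it equals
one when $\Sigma=V$. We use the Hellinger distance $H$, normalized by
$H^2(P,P')=1-\int\sqrt{dP\,dP'}$, so that $H^2\le\TV\le\sqrt2H$.

\section{Gaussian Model Inputs for Quantiles}

We first produce, at one design, a substitute for the average of $k$ Gaussian
observations. The parameter $M$ sets its accuracy.

\begin{thm}\label{sampler}
Let $0<\eta<1$, $M\ge M_0$ and $1\le k\le M$. There is a sampler whose output $Y$
has a Lebesgue density and which satisfies, for every $F\in\cF$,
\[
H^2\big(\mathrm{law}(Y),\cN(v,\Sigma/k)\big)\le \frac{Ck}{M},\qquad
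\E[\mathrm{cost}]\le(1+\eta)\lambda k+C\sqrt k\,M^{1/(4\beta)}.
\]
\end{thm}

The sampler takes pilot estimates and then runs two stages. In the rest of this
section $\eta\le0.1$, and
\[
n=\max(k,M^{1/(4\beta)}),\qquad h_j=2^{-j}n^{-0.45},\qquad
J=\min\{j\ge0:h_j\le M^{-1/(2\beta)}\}.
\]

\subsection{Pilot Estimates}

A \emph{pilot at scale $h$} for level $\alpha_l$ is a pair $(\hat v,\hat f)$. Here
$\hat v$ is the sample quantile of $\lceil h^{-2}\rceil$ replications, rounded down
to the lattice $h\mathbb Z$. To obtain $\hat f$, take the fraction of
$\lceil h^{-2}\rceil$ new replications that fall in $(\hat v,\hat v+h^{2/3}]$,
divide by $h^{2/3}$, and project onto $[1/\kappa,\kappa]$. The pilot is
\emph{regular} if $|\hat v-v_l|\le h^{2/3}$ and $|\hat f-f_l|\le h^{3/5}$.

The sampler starts with an initial pilot $(v_l^*,f_l^*)$ at scale $h_0$ for each
$l$. These pilots are \emph{good} if all are regular and
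$|v_l^*-v_l|\le h_0\log M$ for all $l$. If the $v_l^*$ are not strictly increasing,
the sampler returns a standard normal vector and stops. Otherwise, define
\[
T_l=v_l^*+\frac{\alpha_l-F(v_l^*)}{f_l^*},
\]
and let $V^*$ be the matrix \eqref{V} computed from the $f_l^*$.

\subsection{Linear Stage}

The vector $T$ is an affine function of $F$. This stage generates a nearly normal
vector centered at $T$.

\begin{lem}\label{linear}
Let $\bar n=\lceil(1+\eta)n\lambda_{\max}(\Sigma^{-1}V^*)\rceil$. Given the initial
pilots, one can generate a vector $G$ at expected cost at most
$(\bar n+Cn^{0.9})/(1-2\eta)$. If the pilots are good, the law of $G$ is within
total variation distance $CM^{-2}$ of $\cN(T,V^*/\bar n)$.
\end{lem}

\subsection{Multi-Level Correction Stage}

This stage corrects the bias $v-T$ through a telescoping sum over the scales $h_j$.
It is essential that each term is \emph{bounded} by roughly $h_j^{3/2}$, since a
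variance bound would not allow the conversion in Lemma~\ref{factory}. Put
$\Gamma_0=\log^2M$ and $\Gamma_j=1+J-j$ for $1\le j\le J$.

\begin{lem}\label{levels}
Fix $l$ and the initial pilots. One can draw independent copies of random variables
$W_0,\dots,W_J$ such that $|W_j|\le C\Gamma_j^{2\beta}h_j^{3/2}$ and a copy of $W_j$
has expected cost at most $Ch_j^{-2}$. If the pilots are good, then
$\sum_j\E W_j=v_l-T_l+O(M^{-1/2})$.
\end{lem}

\begin{lem}\label{factory}
Suppose that independent copies of $W_j$ can be drawn at expected cost $t_j$, that
$|W_j|\le b_j$, and that $\sum_jb_j\le B$, with $b_j$ and $B$ known. Then one can
generate a variable with the exact law $\cN(\sum_j\E W_j,B^2)$ at expected cost at
most $C\sum_jb_jt_j/B$.
\end{lem}

The sampler applies Lemma~\ref{factory} at each quantile level with
$B^2=\eta/(2\kappa k)$ and adds the results to $G$. Finally, it adds independent
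centered normal noise with covariance $\Sigma/k-V^*/\bar n-B^2I$.

\section{The Emulation Algorithm}

\subsection{Algorithm Overview}

The second cost term in Theorem~\ref{sampler} grows like $\sqrt k$, so it pays to
produce observations in blocks. The emulator keeps a buffer for each visited design.

\medskip\noindent\textbf{Algorithm 1.} When the Gaussian algorithm queries $x$:
\begin{enumerate}
\item If the buffer of $x$ is nonempty, go to step 4.
\item Set $k=1+\lfloor\eta s\rfloor$, where $s$ is the number of earlier queries at
$x$. Draw $Y$ from the sampler at $x$ with parameters $k$, $M$ and $\Sigma(x)$.
\item Draw independent $\epsilon_1,\dots,\epsilon_k\sim\cN(0,\Sigma(x))$, with
average $\bar\epsilon$. Put the $k$ vectors $Y+\epsilon_i-\bar\epsilon$ in the buffer.
\item Remove the first vector from the buffer and return it.
\end{enumerate}

\subsection{Transfer of Guarantees}

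\begin{thm}\label{upper}
Let Assumption~\ref{ass} hold and let $0<\eta,\delta<1$. Algorithm 1 with
$M=CN/\delta^2$, for a sufficiently large $C$, is a $\delta$-emulation of every
$(N,D)$-algorithm. Its expected cost is at most
\[
(1+\eta)^2\,\E\sum_t\lambda(x_t)+C'\sqrt{DN}\,(N/\delta^2)^{1/(4\beta)},
\]
where the sum is over the queries of the emulated run and $C'$ is a constant of the
same kind as $C$.
\end{thm}

Thus a regret bound, a probability of correct selection or a coverage statement
proved under \eqref{gauss} holds for the emulated queries, with at most $\delta$
added to its failure probability. The user chooses $\Sigma$. A poor choice raises
the cost through $\lambda$ but does not affect validity.

\begin{thm}\label{as}
Let Assumption~\ref{ass} hold, and consider an algorithm that makes infinitely many
queries. Run Algorithm 1 with $M=M_0\,t\log^2(et)$ in a call made at query $t$. The
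law of the infinite transcript is then absolutely continuous with respect to its law
under \eqref{gauss}. In particular, every almost sure convergence statement under
\eqref{gauss} holds almost surely for the emulation.
\end{thm}

This removes the need to know the true noise covariance. It does so by replacing the
estimator, so it is not a statement about sample quantiles with plug-in variances.

\section{Optimality Analysis}

Our main result is that Theorem~\ref{upper} has the right order in $N$, $D$ and
$\delta$ simultaneously.

\begin{thm}\label{main}
Let Assumption~\ref{ass} hold. For $1\le D\le N$, $0<\delta\le0.01$ and
$N/\delta^2\ge M_0$,
\[
c\ \le\ \frac{\cR(N,D,\delta)}{N+\sqrt{DN}\,(N/\delta^2)^{1/(4\beta)}}\ \le\ C.
\]
In particular, for fixed $\delta\le 0.01$, $\cR(N,D,\delta)=O(N)$ if and only if
$D=O(N^{1-1/(2\beta)})$.
\end{thm}

One might hope to avoid the second term by solving \eqref{objective} directly,
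without emulating anything. This is not possible in general.

\begin{thm}\label{separation}
For $D_0\le D\le N$, there are a finite design space and a nonempty family of
simulators satisfying Assumption~\ref{ass} with the following properties.
\begin{enumerate}
\item[(i)] In the Gaussian model with $\Sigma=I$, some $(N,D)$-algorithm finds a
minimizer of \eqref{objective} with probability at least $0.9$ on every member of
the family.
\item[(ii)] Any procedure that uses replications and finds a minimizer with
probability at least $1/2$ on every member has expected cost at least
$c\sqrt{DN}\,N^{1/(4\beta)}$ on some member.
\end{enumerate}
\end{thm}

This family is built for the purpose. It has exponentially many designs and a very
small optimality gap. It shows that no general transfer theorem can improve the
exponent, but it does not show a separation for any familiar class of objectives.

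When $D=o(N^{1-1/(2\beta)})$, we can let $\eta$ and $\delta$ tend to zero slowly in
Theorem~\ref{upper}. The cost is then at most $\E\sum_t\lambda(x_t)+o(N)$. The
constant $\lambda$ cannot be lowered, even at a single design.

\begin{thm}\label{constant}
Suppose that $F$ satisfies the conditions of Assumption~\ref{ass}, with strict
inequalities, on slightly larger intervals. Consider the algorithm that makes $N$
queries in a design space with one point. If $\delta_N\to0$, then any
$\delta_N$-emulations of it satisfy $\liminf_N\E_F[\mathrm{cost}]/N\ge\lambda$.
\end{thm}

\section{Other Risk Measures}

For a probability measure $\mu$ on $[\alpha_1,\alpha_m]$, consider the distortion
risk measure
\[
\rho_\mu(F)=\int Q(u)\,\mu(du).
\]
In this section losses lie in $[-\kappa,\kappa]$, and the conditions of
Assumption~\ref{ass} hold on the whole interval $[v_1-r,v_m+r]$. Define $\cR_\mu$
like $\cR$, for this class of simulators and with the scalar $\rho_\mu(F_x)$ in place
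of $Z(x)$.

The cost is governed by how well $\mu$ can be approximated by a square-integrable
weight. With $\|\psi\|_{C^\beta}=\max_{0\le i\le\beta}\|\psi^{(i)}\|_\infty$, let
\[
K_\mu(\varepsilon)=\inf\Big\{\|w\|_2:\ \Big|\int\psi\,d\mu-\int\psi w\,du\Big|
\le\varepsilon\|\psi\|_{C^\beta}\ \text{ for all }\psi\in C_c^\beta(\mathbb R)\Big\}.
\]

\begin{thm}\label{risk}
In the setting of this section, let $1\le D\le N$, $0<\delta\le0.01$ and
$M=N/\delta^2\ge M_0$. Then, with constants independent of $\mu$,
\[
c\Big[N+\frac{\sqrt{DN}}{\log M}K_\mu\Big(\frac{C\log M}{\sqrt M}\Big)\Big]
\le\cR_\mu(N,D,\delta)\le
C(\log M)^5\Big[N+\sqrt{DN}\,K_\mu\Big(\frac c{\sqrt M}\Big)\Big].
\]
For CVaR at level $\alpha_m$, that is $(1-\alpha_m)^{-1}\int_{\alpha_m}^1Q(u)\,du$,
the corresponding cost is at most $CN(\log M)^5$.
\end{thm}

\begin{cor}\label{classes}
In the same setting, fix $\mu$ and $\delta\le0.01$, and let $D=N\to\infty$.
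\begin{enumerate}
\item[(i)] If $\mu$ has a square-integrable density, then $\cR_\mu=O(N\log^5N)$.
\item[(ii)] If $\mu$ has an atom, then $\cR_\mu$ is $N^{1+1/(4\beta)}$ up to
logarithmic factors. No $\mu$ has a larger exponent.
\item[(iii)] We have $\cR_\mu=N^{1+o(1)}$ if and only if
$(\mu\otimes\mu)\{|u-u'|\le h\}\le h^{1-o(1)}$ as $h\to0$.
\end{enumerate}
\end{cor}

\section{Conclusion}

Under a local smoothness condition, every algorithm designed for the Gaussian model
\eqref{gauss} can be run on quantile functions with its guarantees preserved up to a
chosen error probability. For densities with one bounded derivative, this costs no
more than efficient estimation when $D=o(N^{3/4})$, and at most order $N^{9/8}$ in
general. Both exponents are sharp in the worst case. For bounded losses that are smooth across the
levels, spreading the weight over an interval of levels, as CVaR does, reduces the
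overhead to logarithmic factors.

These results concern sample complexity. We have not optimized the constants or
tested the sampler numerically. It remains open how the second cost term depends on
$\alpha_m$ as $\alpha_m\to1$, and whether the logarithms in Theorem~\ref{risk} can be
removed.

\appendix

\section{Preliminaries for Section 3}

We take $M_0$ large. Since $M^{1/(4\beta)}\le n\le M$, any power of $\log M$ is then
smaller than any fixed positive power of $n$. We call a quantity \emph{negligible} if
it is $O(M^{-2})$ uniformly over $\cF$. The quantities $\exp(-cn^{c})$ and
$\exp(-c\log^2M)$ are negligible, even after multiplication by a fixed power of $M$.
So is $n^{-cq}$ for a large enough constant $q$.

For a pilot at scale $h\le h_0$, Hoeffding's inequality and $F'\ge1/\kappa$ give
\begin{equation}\label{pilot}
\PP(|\hat v-v_l|>th)\le Ce^{-ct^2},\qquad 0\le t\le r/h.
\end{equation}
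Given $|\hat v-v_l|\le h^{2/3}$, the count that defines $\hat f$ is binomial with
mean of order $h^{-4/3}$. Before projection, $\hat f$ has bias $O(h^{2/3})$. By
Chernoff's bound, $|\hat f-f_l|>h^{3/5}$ has probability at most
$2\exp(-ch^{-4/3}h^{6/5})=2\exp(-ch^{-2/15})$.

Hence a pilot is regular, and the initial pilots are good, outside an event of
negligible probability. Good pilots are strictly increasing, because
$v_{l+1}-v_l\ge\min(r,(\alpha_{l+1}-\alpha_l)/\kappa)$.

Both stages use the following standard device.

\begin{lem}\label{taylor}
Let $A$ be analytic near the polydisc $\{\tau\in\mathbb C^e:|\tau|_\infty\le\rho\}$,
real at real points, and bounded by $b$ on the polydisc. Suppose we can draw real
variables $X_1,\dots,X_e$ with $|X_i|\le2\rho$ and $\E X_i=\tau_i$. From $q$
independent draws of each, we can form $\hat A$ with $|\hat A|\le C_{q,e}b$. If
$|\tau|_\infty\le\rho/2$, then
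$|\E\hat A-A(\tau)|\le C_{q,e}b(|\tau|_\infty/\rho)^{q+1}$.
\end{lem}

\begin{proof}
Take the Taylor polynomial of $A$ at $0$ of total degree $q$, and replace each
monomial by a product of independent draws. The result is unbiased for that
polynomial. By Cauchy's estimate, a coefficient of degree $d$ is at most
$b\rho^{-d}$ in absolute value. This bounds both $\hat A$ and the tail of the series.
\end{proof}

\section{Proof of Lemma \ref{linear}}

Put $\alpha_0=0$, $\alpha_{m+1}=1$, $w_i=\alpha_i-\alpha_{i-1}$ and $\rho=n^{-0.4}$.
Note that $cn\le\bar n\le Cn$. The points $v_l^*$ cut the line into $m+1$ cells.
Write their probabilities as $w_i(1+z_i)$. Then $\sum_iw_iz_i=0$, and for good pilots
$|z|_\infty\le n^{-0.44}$.

A trial draws $\bar n$ replications and records the cell counts $S_i$. As in Carter
(2002), we smooth the counts. For $i\le m$, add an independent uniform variable on
$(-\frac12,\frac12)$ to obtain $\tilde S_i$. Put
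$\tilde S_{m+1}=\bar n-\sum_{i\le m}\tilde S_i$ and $y_i=\tilde S_i/(\bar nw_i)-1$.

The density of $(\tilde S_1,\dots,\tilde S_m)$ is the multinomial probability of $S$,
which has the form $g_z=g_0\prod_i(1+z_i)^{S_i}$. Our target is the normal density
with means $\bar nw_i(1+z_i)$ and covariances $\bar n(w_i1_{i=j}-w_iw_j)$, namely
\[
\phi_z=(2\pi\bar n)^{-m/2}\Big(\prod_{i=1}^{m+1}w_i\Big)^{-1/2}
\exp\Big(-\frac{\bar n}2\sum_{i=1}^{m+1}w_i(y_i-z_i)^2\Big).
\]

If $|y|_\infty>\rho$, accept the trial. Otherwise define, for complex $\zeta$,
\[
A(\zeta)=\frac{\phi_0}{g_0}\exp\Big(\sum_i\big[\bar nw_i(\zeta_i+y_i\zeta_i-\zeta_i^2/2)
-S_i\log(1+\zeta_i)\big]\Big)-1.
\]
This function is known to the sampler. Since $\sum_i w_iz_i=0$, we have
$1+A(z)=\phi_z/g_z$. Stirling's formula gives $\phi_0/g_0=1+O(n\rho^3+\rho)$. Because
$S_i=\bar nw_i(1+y_i)+O(1)$, expanding the logarithm shows that the exponent is also
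$O(n\rho^3+\rho)$ when $|\zeta|_\infty\le\rho$. So $|A|\le Cn^{-0.2}$ on that polydisc.

Let $X_i$ be the frequency estimate of $z_i$ from $\lceil n^{0.9}\rceil$ new
replications, clipped to $[-\rho,\rho]$. Lemma~\ref{taylor} gives $\hat A$ with
$|\hat A|\le Cn^{-0.2}\le\eta$. Accept the trial with probability
$(1-\eta)(1+\hat A)\in[1-2\eta,1]$, and repeat until a trial is accepted. This proves
the cost bound, whether or not the pilots are good.

Now suppose that the pilots are good. Hoeffding's inequality gives
$|\E X_i-z_i|\le C\exp(-cn^{0.1})$. The derivatives of $A$ are $O(1/\rho)$ on the
polydisc of radius $\rho/2$, and $|z|_\infty/\rho\le n^{-0.04}$. For a large constant
$q$, the conditional mean of $\hat A$ is therefore $A(z)$ up to a negligible error.

The event $|y|_\infty>\rho$ has probability at most $C\exp(-cn^{0.2})$ under both
$g_z$ and $\phi_z$. The sub-probability density of an accepted trial is thus within
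negligible $L^1$ distance of $(1-\eta)\phi_z$. After normalization, it is within
negligible distance of $\phi_z$. Return
\[
G_l=v_l^*+\Big(\alpha_l-\bar n^{-1}\sum_{i\le l}\tilde S_i\Big)\Big/f_l^*.
\]
Under $\phi_z$, this vector has law $\cN(T,V^*/\bar n)$. \qed

\section{Proof of Lemma \ref{levels}}

We drop the index $l$. For $|s-v|\le h^{2/3}$, let $P_{s,h}$ be the polynomial of
degree less than $\beta$ with
\[
P_{s,h}(F(s+ih))=s+ih,\qquad 0\le i<\beta.
\]
It interpolates $Q$, which has a bounded $\beta$th derivative near $\alpha$. Hence,
for $|u-\alpha|\le r/\kappa$,
\begin{equation}\label{interp}
|P_{s,h}(u)-Q(u)|\le C(h+|u-F(s)|)^\beta.
\end{equation}
For a new pilot $\hat v$ at scale $h_j$, define
\[
\theta_j=\E\big[(P_{\hat v,h_j}(\alpha)-v)\,1\{|\hat v-v|\le h_j^{2/3}\}\big].
\]
By \eqref{pilot} and \eqref{interp}, $|\theta_j|\le Ch_j^\beta$. We construct $W_j$ to
estimate $\theta_j-\theta_{j-1}$.

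\subsection{Construction of $W_j$ for $j\ge1$}

Write $h=h_j$ and $\Gamma=\Gamma_j$. Draw independent pilots $(\hat v,\hat f)$ at scale
$h$ and $\hat v'$ at scale $2h$. Let $s_0<\dots<s_e$ be the distinct points among
$\hat v+ih$ and $\hat v'+2ih$, $0\le i<\beta$. They lie in $h\mathbb Z$, and
$e<2\beta$. If $s_e-s_0>\Gamma h$, set $W_j=0$. Otherwise define the unknown quantities
\[
\varrho_i=\frac{F(s_i)-F(s_{i-1})}{\hat f\,(s_i-s_{i-1})},\qquad
\xi(u)=\frac{u-F(s_0)}{\hat fh}.
\]
The interpolation nodes in the variable $\xi$ are
$\xi_i=\sum_{i'\le i}\varrho_{i'}(s_{i'}-s_{i'-1})/h$. Lagrange's formula therefore
gives known rational functions $A_d$ such that, whenever the two polynomials are
defined,
\begin{equation}\label{diff}
P_{\hat v,h}(u)-P_{\hat v',2h}(u)=\sum_{d<\beta}A_d(\varrho)\,\xi(u)^d.
\end{equation}
For complex $\varrho$ with $|\varrho-\mathbf 1|_\infty\le1/2$, we have
$|\xi_i|\le2\Gamma$, and $|\xi_i-\xi_{i'}|\ge1/2$ for $i\ne i'$. Subtracting $s_0$ from
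both polynomials shows that $A_d$ is analytic there, with $|A_d|\le C\Gamma^\beta h$.
At $\varrho=\mathbf 1$ both polynomials equal $s_0+h\xi$, so $A_d(\mathbf 1)=0$. The
Schwarz lemma gives
\begin{equation}\label{schwarz}
|A_d(\varrho)|\le C\Gamma^\beta h\,|\varrho-\mathbf 1|_\infty.
\end{equation}

We next generate a random sign that encodes $\varrho_i$. Run the following walk from
$0$. In each round, toss a fair coin. On heads, draw a replication and move up by one
if it lies in $(s_{i-1},s_i]$. On tails, move down by one with probability
$\hat f(s_i-s_{i-1})$, which is at most $\kappa\Gamma h\le1$. Stop on reaching $\pm a$,
where $a=\lceil h^{-1/2}\rceil$, and return the sign.

The odds of an upward move are $\varrho_i$. By the gambler's ruin formulas, the sign
has mean $\tau_i=(\varrho_i^a-1)/(\varrho_i^a+1)$, and the expected number of moves is
at most $a^2$. A move takes at most $2\kappa/h$ rounds on average. One sign therefore
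has expected cost at most $Ch^{-2}$.

Regard $A_d$ as a function of $\tau$ through
$\varrho_i=((1+\tau_i)/(1-\tau_i))^{1/a}$. For complex $|\tau|_\infty\le1/2$ we have
$|\varrho-\mathbf 1|_\infty\le C/a$, so \eqref{schwarz} gives
$|A_d|\le C\Gamma^\beta h^{3/2}$. Lemma~\ref{taylor}, applied to the signs with
$\rho=1/2$, gives estimators with $|\hat A_d|\le C\Gamma^\beta h^{3/2}$.

Finally, let $\hat\xi_1,\dots,\hat\xi_{\beta-1}$ be independent frequency estimates of
$\xi(\alpha)$. Each uses $\lceil h^{-2}\rceil$ new replications and is clipped to
$[-\Gamma,\Gamma]$. Set
\[
W_j=\sum_{d<\beta}\hat A_d\,\hat\xi_1\cdots\hat\xi_d.
\]
The stated bounds on $|W_j|$ and on its cost hold for all values of the pilots.

\subsection{The Mean of $W_j$ for $j\ge1$}

Let $E$ be the event that $(\hat v,\hat f)$ is regular and
$|\hat v'-v|\le(2h)^{2/3}$. Its complement has negligible probability. On $E$, let
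$\Delta$ be the value of \eqref{diff} at $u=\alpha$, and put
$\Omega=1+(|\hat v-v|+|\hat v'-v|)/h$. By \eqref{pilot} and \eqref{interp},
\[
|\Delta|\le C(\Omega h)^\beta,\qquad \PP(\Omega>t,E)\le Ce^{-ct^2}\quad(t\ge0).
\]
Also, $\E[\Delta1_E]=\theta_j-\theta_{j-1}$ up to a negligible error.

Condition on pilots in $E$ with $s_e-s_0\le\Gamma h$. All nodes are within $Ch^{2/3}$
of $v$. Hence $|\varrho_i-1|\le Ch^{3/5}$ and $|\tau_i|\le Ch^{1/10}$. For a large
constant $q$, the conditional mean of $W_j$ is thus
\[
\sum_{d<\beta}A_d(\varrho)\,\bar\xi^{\,d}+\text{negligible},
\]
where $\bar\xi\in[-\Gamma,\Gamma]$ is the conditional mean of $\hat\xi_1$.

By \eqref{interp}, the polynomial \eqref{diff} is bounded by $C(\Gamma h)^\beta$ for
$\xi\in[0,1]$. Its degree is bounded, so at the true $\varrho$ we have the stronger
estimate $|A_d(\varrho)|\le C(\Gamma h)^\beta$. Consequently, the conditional mean of
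$W_j$ is $O(\Gamma^{2\beta}h^\beta)$ plus a negligible term everywhere on $E$, even
when the clipping is active.

Choose a small constant $c_1$. If $\Omega\le c_1\Gamma$, then $s_e-s_0\le\Gamma h$ and
$|\xi(\alpha)|\le\Gamma/2$. Hoeffding's inequality gives
$|\bar\xi-\xi(\alpha)|\le Ce^{-c\Gamma^2}$. In this case the conditional mean of $W_j$
differs from $\Delta$ by $O(\Gamma^{2\beta}h^\beta e^{-c\Gamma^2})$ plus a negligible
term. Apart from a negligible term, the rest of $E$ contributes at most
\[
Ch^\beta\,\E\big[(\Omega^\beta+\Gamma^{2\beta})1\{\Omega>c_1\Gamma\}1_E\big]
\le Ch^\beta e^{-c\Gamma^2}
\]
to the error. After decreasing $c$, we obtain
\begin{equation}\label{meanW}
\E W_j=\theta_j-\theta_{j-1}+O(h_j^\beta e^{-c\Gamma_j^2})+O(M^{-2}).
\end{equation}

\subsection{The Term $W_0$ and the Sum}

Use the same construction with $h=h_0$, $\Gamma=\log^2M$, a new pilot $\hat v$, and
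$\hat f=f^*$. Replace $P_{\hat v',2h}$ by the line $u\mapsto v^*+(u-F(v^*))/f^*$, whose
only node is $v^*\in h_0\mathbb Z$.

In the variable $\xi$, this line is $v^*+h(\xi-\xi_i)$, where $s_i=v^*$. It too equals
$s_0+h\xi$ at $\varrho=\mathbf 1$. So \eqref{schwarz} and the bounds on size and cost
are unchanged. The value of the line at $\alpha$ is $T$.

For good initial pilots, $1+(|\hat v-v|+|v^*-v|)/h\le c_1\Gamma$ outside an event of
negligible probability. On this event the Taylor error is negligible as before. So is
the clipping error, which is $O(e^{-c\Gamma^2})$. Therefore
$\E W_0=v+\theta_0-T+O(M^{-2})$.

Adding \eqref{meanW} over $j$ and using $h_j=2^{J-j}h_J$ gives
\[
\Big|\sum_{j=0}^J\E W_j-(v-T)\Big|\le
Ch_J^\beta\Big(1+\sum_{i\ge0}2^{\beta i}e^{-c(1+i)^2}\Big)+\frac{C(J+1)}{M^2}
\le CM^{-1/2}.
\]
This completes the proof. \qed

\section{Proofs of Lemma \ref{factory} and Theorem \ref{sampler}}

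\subsection{Proof of Lemma \ref{factory}}

With probability $b_j/B$ let $X=W_j/b_j$, and with the remaining probability let $X=0$.
Then $|X|\le1$ and $\theta:=\E X=\sum_j\E W_j/B$. One draw has expected cost
$\sum_jb_jt_j/B$.

Propose $y$ from the density proportional to $e^{-y^2/2+|y|}$. One draw of $X$ yields a
coin with success probability $(1-\mathrm{sgn}(y)\theta)/2$. Toss a Poisson$(2|y|)$
number of these coins, and accept $y$ if none succeeds. This happens with probability
$e^{-|y|+y\theta}$, so an accepted $y$ has law $\cN(\theta,1)$.

The overall acceptance probability is bounded below by an absolute constant, and the
expected number of coins per proposal is bounded above by one. Return $By$. Wald's
identity gives the cost bound. \qed

\subsection{Proof of Theorem \ref{sampler}}

With $b_j=C\Gamma_j^{2\beta}h_j^{3/2}$, we have
$\sum_jb_j\le C(\log M)^{4\beta}n^{-0.675}\le B$. So Lemma~\ref{factory} applies. The
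final noise is well defined, because
\[
V^*/\bar n+B^2I\preceq\Big(\frac1{1+\eta}+\frac\eta2\Big)\frac\Sigma k\preceq\frac\Sigma k.
\]
The output has a density, since it contains a nondegenerate normal term that is
independent of the other terms given the pilots.

Given good pilots, the stages are independent. The output is then within negligible
total variation distance of $\cN(v',\Sigma/k)$, for some $v'$ with
$|v'-v|\le CM^{-1/2}$. The squared Hellinger distance between this law and
$\cN(v,\Sigma/k)$ is at most $Ck/M$. The triangle inequality, the convexity of $H^2$
and the negligible probability of bad pilots give the first claim.

The pilots cost $O(n^{0.9})$. Since $f_l^*$ is bounded above and below, and is within
$h_0^{3/5}$ of $f_l$ outside a negligible event,
$\E\bar n\le(1+\eta)(1+o(1))\lambda n$. The expected cost of the correction stage is at
most
\[
C\sqrt k\Big[(\log M)^{4\beta}h_0^{-1/2}+\sum_{j=1}^J(1+J-j)^{2\beta}h_j^{-1/2}\Big]
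\le Cn^{0.9}+C\sqrt k\,M^{1/(4\beta)}.
\]
Here the sum is empty if $J=0$. Otherwise it is $O(h_J^{-1/2})$, and
$h_J>M^{-1/(2\beta)}/2$.

The total is at most $(1+6\eta)\lambda n+C\sqrt k\,M^{1/(4\beta)}$. Use
$n\le k+M^{1/(4\beta)}$, and run the construction with $\eta/10$ in place of $\eta$.
\qed

\section{Proofs of Theorems \ref{upper} and \ref{as}}

If $Y\sim\cN(Z(x),\Sigma(x)/k)$, then the $k$ vectors in step 3 are independent with law
$\cN(Z(x),\Sigma(x))$. Algorithm 1 with exact normal draws in step 2 therefore
reproduces \eqref{gauss}.

We use the following fact. Suppose that, given any common history, the $i$th steps of
two finite sequential experiments have squared Hellinger distance at most $e_i$. Here
$e_i$ may depend on the history. If $\sum_ie_i\le e$ on every path, then the joint laws
satisfy $H^2\le e$. Indeed, we may assume $e<1$. By induction on the number of steps,
the affinity $1-H^2$ is at least $(1-e_1)(1-(e-e_1))\ge1-e$.

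\subsection{Proof of Theorem \ref{upper}}

Let $N_x$ be the number of queries at $x$. The cumulative block sizes at $x$ grow by a
factor of at least $1+\eta$ per call, and they end at no more than $(1+\eta)N_x$. So the
blocks at $x$ satisfy
\[
\sum k\le(1+\eta)N_x,\qquad \sum\sqrt k\le C\sqrt{N_x}.
\]
By Theorem~\ref{sampler} and the fact above, the two transcripts have
$H^2=O(N/M)$. This is at most $\delta^2/2$ when the constant in $M$ is large enough, and
then $\TV\le\delta$. Summing the conditional expected costs of the calls and using
$\sum_x\sqrt{N_x}\le\sqrt{DN}$ proves the cost bound. \qed

\subsection{Proof of Theorem \ref{as}}

Calls made by query $t$ have total size at most $2t$. Hence calls made after query $2^i$
satisfy $\sum k/M\le C\sum_{j\ge i}j^{-2}$ on every path.

Let $P_i$ be the law of the transcript when the sampler is used up to query $2^i$ and
exact normal draws are used afterwards. The sampler's outputs have Lebesgue densities,
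so $P_i$ is absolutely continuous with respect to the law under \eqref{gauss}.

By the fact above, $P_i$ is within total variation distance $Ci^{-1/2}$ of the emulated
law at every finite horizon, and therefore also at the infinite horizon. An event that
is null under \eqref{gauss} thus has emulated probability at most $Ci^{-1/2}$ for every
$i$. \qed

\section{Proofs of Theorems \ref{main}, \ref{separation} and \ref{constant}}

In F.1--F.3 the Gaussian algorithm observes $\rho_\mu(F_x)$ with unit variance. The
quantile case is obtained by letting $\mu$ be the point mass at $\alpha_m$, taking
$\Sigma=I$ and using the last coordinate.

We use the standard change-of-measure inequality (Kaufmann et al.\ 2016, Lemma 1). For
a sequential procedure that samples one distribution, any two mutually absolutely
continuous laws $F$ and $\tilde F$, and any event $E$ determined when it stops,
\begin{equation}\label{wald}
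\E_F[\mathrm{cost}]\cdot\mathrm{KL}(F,\tilde F)\ge
\mathrm{kl}(\PP_F(E),\PP_{\tilde F}(E)).
\end{equation}
Here kl denotes the divergence between Bernoulli laws.

\subsection{Four Loss Distributions}

Let $0<h\le r$. Let $\Psi$ be supported in $[\alpha_1-3r,\alpha_m+3r]$, with
$\|\Psi\|_{C^\beta}\le c_0$ for a small constant $c_0$. Put
$[p_0,p_1]=[\alpha_1-4r,\alpha_m+4r]$. For signs $a,b\in\{\pm1\}$, let
$s_a=h(1-a)/2$, and define the law $F_{a,b}$ as follows.
\begin{itemize}
\item With probability $p_0-s_a$, the loss is uniform on $[0,p_0)$.
\item With probability $p_1-p_0$, it is $U+b\Psi(U)$, with $U$ uniform on $[p_0,p_1]$.
\item With probability $1-p_1+s_a$, it is uniform on $(p_1,1]$.
\end{itemize}
On $[p_0,p_1]$, the distribution function is the inverse of $u\mapsto u+b\Psi(u)$, minus
$s_a$. For small $c_0$, these laws satisfy the conditions of both Sections 2 and 6, and
their densities on $[0,1]$ lie in $[1/2,2]$.

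For $u\in[\alpha_1,\alpha_m]$, the quantile is $u+s_a+b\Psi(u+s_a)$. Therefore
\[
\rho_\mu(F_{a,b})=\gamma_0+\gamma_1a+\gamma_2b+\gamma\,ab,\qquad
\gamma=\frac12\int\big(\Psi(u)-\Psi(u+h)\big)\mu(du),
\]
for some numbers $\gamma_0,\gamma_1,\gamma_2$. We also put $\omega=h\|\Psi'\|_2$.

Give design $i\in\{1,\dots,D\}$ the law $F_{a_i,b_i}$, where all $2D$ signs are
independent and uniform. Let $\pi_i=a_ib_i$.

\subsection{Information about the Products}

\emph{Gaussian observations.} Query each design $k=\lfloor N/D\rfloor\ge N/(2D)$ times
and average. Given $\pi_i=\pm1$, the average has a law $P_\pm$ that is an equal mixture
of two normals with variance $1/k$ and is symmetric about $\gamma_0\pm\gamma$.

The reflections about these two centers compose to a translation by $4\gamma$. Since
$P_+$ is invariant under one reflection and $P_-$ under the other, $P_+$ is within total
variation distance $2\TV(P_+,P_-)$ of its translate. That distance is at least the
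$P_+$-mass of any interval of length $4|\gamma|$. Centering the interval at a component
mean gives
\[
\TV(P_+,P_-)\ge\tfrac12\big(\Phi(2\sqrt k|\gamma|)-\tfrac12\big)
\ge\tfrac15\min(\sqrt k|\gamma|,1),
\]
where $\Phi$ is the standard normal distribution function.

The likelihood ratio guess of $\pi_i$ has correlation $\TV(P_+,P_-)$ with $\pi_i$, and
random flipping can lower this correlation. So for every
\begin{equation}\label{nu}
0\le\nu\le\tfrac15\min\big(|\gamma|\sqrt{N/(2D)},1\big),
\end{equation}
some $(N,D)$-algorithm outputs $\sigma\in\{\pm1\}^D$ such that the $\sigma_i\pi_i$ are
independent signs with mean $\nu$.

\medskip\emph{Replications.} Consider any adaptive procedure with finite expected cost.
The likelihood of a replication at $i$ depends only on $b_i$ if it falls in $[p_0,p_1]$,
and only on $a_i$ otherwise. All $2D$ signs therefore remain independent under the
posterior. Let $\bar a_i$ and $\bar b_i$ be their posterior means. The posterior mean of
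$\pi_i$ is $\bar a_i\bar b_i$.

Suppose an observation has densities $g_+$ and $g_-$ under the two values of a sign. It
changes the posterior mean from $t$ to $(t+d)/(1+td)$, where
$d=(g_+-g_-)/(g_++g_-)$. This change is at most $C|g_+-g_-|$, and the predictive density
is at most $2$.

The squared $L^2$ distance between $g_+$ and $g_-$ is at most $Ch^2$ for $a_i$. For $b_i$
it is at most $C\|\Psi'\|_2^2$, since the density at $u+b\Psi(u)$ is $1/(1+b\Psi'(u))$.
The posterior means are bounded martingales started at zero. If $R_i$ replications are
made at $i$, then at the stopping time
\[
\E\bar a_i^2\le Ch^2\,\E R_i,\qquad \E\bar b_i^2\le C\|\Psi'\|_2^2\,\E R_i.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{parity}
\sum_{i=1}^D\E|\bar a_i\bar b_i|\le C\omega\,\E[\mathrm{cost}].
\end{equation}

\subsection{Two Lower Bounds for Emulation}

\begin{lem}\label{lower}
Let $1\le D\le N$, $0<\delta\le0.01$ and $M=N/\delta^2\ge M_0$. The following bounds hold for $\cR_\mu$,
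and they hold for $\cR$ when $\mu$ is the point mass at $\alpha_m$.
\begin{enumerate}
\item[(i)] The cost is at least $cN$.
\item[(ii)] If $\Psi$ and $h$ are as in F.1 and $|\gamma|=100/\sqrt M$, the cost is at
least $c\sqrt{DN}\,|\gamma|/\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Use one design, $\Psi=0$ and $h=\min(r,4/\sqrt N)$. The two laws have divergence at
most $Ch^2$, and their risk values differ by $h$. With $N$ Gaussian observations, some
event has probabilities under the two laws that differ by $d_N=2\Phi(h\sqrt N/2)-1$.

If $h=4/\sqrt N$, then $d_N>0.95$. Otherwise $N$ is bounded, $d_N\ge c$, and
$\delta=\sqrt{N/M}$ is small. In both cases $d_N-2\delta\ge c$. Pinsker's inequality and
\eqref{wald} give a cost of at least $c/h^2\ge cN$.

(ii) The value $\nu=12\delta/\sqrt D$ satisfies \eqref{nu}. Put $\vartheta=D^{-1/2}$. In
the Gaussian model,
\[
\E\sin(\vartheta\langle\sigma,\pi\rangle)
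=\mathrm{Im}\,(\cos\vartheta+\mathrm i\,\nu\sin\vartheta)^D.
\]
The modulus of this power is at least $(1-1/(2D))^D\ge1/2$. Its argument
$D\arctan(\nu\tan\vartheta)$ lies in $[9\delta,19\delta]$. So the expectation is at least
$3\delta$. For a $\delta$-emulation it is therefore at least $\delta$.

On the other hand, given all the emulator's data and random choices, the conditional
expectation equals
\[
\mathrm{Im}\prod_i(\cos\vartheta+\mathrm i\,\sigma_i\bar a_i\bar b_i\sin\vartheta).
\]
Each factor has modulus at most one. Replacing the factors one at a time by
$\cos\vartheta$ bounds this expression by $\vartheta\sum_i|\bar a_i\bar b_i|$. By
\eqref{parity}, $\E[\mathrm{cost}]\ge c\delta\sqrt D/\omega$. Since
$\delta=|\gamma|\sqrt N/100$, this is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The upper bound is Theorem~\ref{upper}. For the lower bound, fix a smooth function
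$\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$, and take
\begin{equation}\label{bump}
\Psi(u)=c_2h^\beta\varphi\big((u-\alpha_m)/h\big),
\end{equation}
with $c_2$ small enough that $\|\Psi\|_{C^\beta}\le c_0$. Then $\gamma=c_2h^\beta/2$ and
$\omega\le Ch^{\beta+1/2}$.

Choose $h$ so that $\gamma=100/\sqrt M$. Then $h\le r$ for $M\ge M_0$, and
$\gamma/\omega\ge ch^{-1/2}\ge cM^{1/(4\beta)}$. Now apply both parts of
Lemma~\ref{lower}. \qed

\subsection{Proof of Theorem \ref{separation}}

Use \eqref{bump} with $\gamma=300/\sqrt N$. Then
$\omega\le CN^{-1/2-1/(4\beta)}$, and $\nu=40/\sqrt D$ satisfies \eqref{nu} for
$D\ge D_0$.

Add one design for each $\sigma\in\{\pm1\}^D$. Its loss is uniform on $[-2,-1]$, shifted
down by $\varepsilon=10^{-3}N^{-2}$ exactly when
$\langle\sigma,\pi\rangle\ge20\sqrt D$. The shifted designs include $\sigma=\pi$, and
they are precisely the minimizers of \eqref{objective}.

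For the Gaussian algorithm of F.2, $\langle\sigma,\pi\rangle$ has mean $40\sqrt D$ and
variance at most $D$. By Chebyshev's inequality, its failure probability averaged over
the signs is at most $1/400$. Let the family consist of the sign choices for which the
failure probability is at most $0.1$. These have prior probability at least $39/40$, and
(i) holds.

Suppose a procedure succeeds with probability at least $1/2$, at expected cost at most
$R$, on every member of the family. We may assume $R\le N^2$, since otherwise (ii) already
holds. Stop the procedure if it asks for more than $10R$ replications. By Markov's
inequality, it still outputs a $\sigma$ with $\langle\sigma,\pi\rangle\ge20\sqrt D$ with
prior-averaged probability at least $0.4\cdot39/40=0.39$.

Now remove all the shifts from the simulator. This changes that probability by at most
$10R\varepsilon\le0.01$. The added designs now carry no information, so \eqref{parity}
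applies. Replace any output outside $\{\pm1\}^D$ by a fixed sign vector. Given the data,
$\langle\sigma,\pi\rangle$ has variance at most $D$, and its mean is at most
$\sum_i|\bar a_i\bar b_i|$ in absolute value. Hence
\[
0.38\cdot20\sqrt D\le\E|\langle\sigma,\pi\rangle|\le\sqrt D+C\omega R.
\]
It follows that $R\ge c\sqrt D/\omega\ge c\sqrt{DN}\,N^{1/(4\beta)}$. \qed

\subsection{Proof of Theorem \ref{constant}}

The vector $\iota$ with entries $\iota_l=(\alpha_l-1\{L\le v_l\})/f_l$ has mean zero and
covariance $V$. Choose $u$ with $\Sigma^{-1}Vu=\lambda u$ and $u^\top Vu=1/\lambda$. For
$\psi=u^\top\iota$ and $d=\E[\psi\iota]=Vu$, we have $d^\top\Sigma^{-1}d=1$ and
$\E\psi^2=1/\lambda$.

Fix $\eta>0$. By approximation in $L^2(F)$ and rescaling, there is a smooth, bounded,
centered $\psi$ with bounded derivatives such that $d=\E[\psi\iota]$ satisfies
$d^\top\Sigma^{-1}d=1$ and $\E\psi^2\le(1+\eta)/\lambda$.

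Fix $t>1$ and let $d\tilde F=(1+t\psi/\sqrt N)\,dF$. For large $N$, $\tilde F\in\cF$. Its
quantile vector is $v+(t/\sqrt N)(d+o(1))$, and
$\mathrm{KL}(F,\tilde F)=t^2(\E\psi^2+o(1))/(2N)$.

In the Gaussian model, a likelihood ratio event has probability $\Phi(\sqrt t)$ under $F$
and $\Phi(\sqrt t-t)+o(1)$ under $\tilde F$. The emulation changes these probabilities by
$o(1)$. So \eqref{wald} gives
\[
\liminf_N\frac{\E_F[\mathrm{cost}]}N\ge\frac\lambda{1+\eta}\cdot
\frac{2\,\mathrm{kl}(\Phi(\sqrt t),\Phi(\sqrt t-t))}{t^2}.
\]
The last fraction tends to one as $t\to\infty$. Now let $\eta\to0$. \qed

\section{Proofs of Theorem \ref{risk} and Corollary \ref{classes}}

Fix a smooth cutoff $0\le\chi\le1$ that equals one on $[\alpha_1,\alpha_m]$ and is
supported within distance $r/(2\kappa)$ of that interval. Write
$\varphi_h(u)=h^{-1}\varphi(u/h)$ for a smooth, compactly supported kernel $\varphi$ with
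integral one.

If the moments of $\varphi$ of orders $1,\dots,\beta-1$ vanish, then $w=\mu*\varphi_h$ is
admissible in the definition of $K_\mu(Ch^\beta)$, and $\|w\|_2\le Ch^{-1/2}$. Thus
\begin{equation}\label{Kmax}
K_\mu(\varepsilon)\le C\varepsilon^{-1/(2\beta)}.
\end{equation}

\subsection{The Lower Bound}

Let $\varepsilon=C_1\log M/\sqrt M$ and $K=K_\mu(\varepsilon)/2$. By
Lemma~\ref{lower}(i), we may assume $K\ge4r^{-1/2}$.

There is a $\psi\in C_c^\beta$ with
\[
\int\psi\,d\mu>\varepsilon\|\psi\|_{C^\beta}+K\|\psi\|_2.
\]
Otherwise, the Hahn--Banach theorem, applied to the diagonal of $C_c^\beta\times L^2$,
would split $\mu$ into a functional of norm at most $\varepsilon$ on $C_c^\beta$ and an
$L^2$ function of norm at most $K$. That would contradict the definition of
$K_\mu(\varepsilon)$.

Multiply $\psi$ by $\chi$ and rescale so that $\|\psi\|_{C^\beta}=c_0$. Then
$g=\int\psi\,d\mu$ satisfies $g\ge c\varepsilon$ and $g\ge K\|\psi\|_2$. Define
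\[
r_j=2^{-j}r,\qquad \psi_j(u)=\frac1{r_j}\int_u^{u+r_j}\psi,\qquad
j_*=\lceil\log_2M\rceil.
\]
We have $\|\psi_0\|_\infty\le r^{-1/2}\|\psi\|_2\le g/4$ and
$\|\psi-\psi_{j_*}\|_\infty\le c_0r_{j_*}\le g/4$. Moreover,
\[
\psi_j(u)-\psi_{j-1}(u)=\tfrac12\big(\psi_j(u)-\psi_j(u+r_j)\big).
\]
Integrate against $\mu$ and sum over $j$. For some $1\le j\le j_*$, the pair
$(\Psi,h)=(\psi_j,r_j)$ then has $\gamma\ge g/(2j_*)$. This is at least $100/\sqrt M$ when
$C_1$ is large.

The pair satisfies the conditions of F.1, and
$\omega=r_j\|\psi_j'\|_2\le2\|\psi\|_2\le2g/K$. Scale $\Psi$ down until
$\gamma=100/\sqrt M$. This does not change the ratio $\gamma/\omega\ge K/(4j_*)$.
Lemma~\ref{lower} gives the lower bound.

\subsection{An Integrated Bahadur Remainder}

The Bahadur remainder at one level has order $n^{-3/4}$ (Kiefer 1967), while its integral
over an interval has order $1/n$ (Vervaat 1972). We need the second fact for all
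square-integrable weights.

\begin{lem}\label{vervaat}
Let $G_n$ be the empirical distribution function of independent uniform variables
$U_1,\dots,U_n$, where $\log^4M\le n\le M^2$ and $M\ge M_0$. For $g\in L^2[0,1]$, put
\[
S=\int_0^1g(u)\big(G_n^{-1}(u)+G_n(u)-2u\big)\,du.
\]
Then $|S|\le C\|g\|_2(\log M)^4/n$ with probability at least $1-M^{-11}$.
\end{lem}

\begin{proof}
Take $\|g\|_2=1$, so that $|S|\le2$. Since $\E G_n^{-1}(u)=\lceil nu\rceil/(n+1)$, we have
$|\E S|\le1/n$.

Let $S_i'$ be $S$ with $U_i$ replaced by an independent copy $U_i'$, and put
$\mathcal V=\sum_i(S-S_i')^2$. The moment form of the Efron--Stein inequality (Boucheron
et al.\ 2005, Theorem 2), together with Jensen's inequality, gives
\begin{equation}\label{ES}
\|S-\E S\|_q\le C\sqrt q\,\|\sqrt{\mathcal V}\|_q\qquad(q\ge2),
\end{equation}
where $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

Let $g_j$ be the average of $g$ on $((j-1)/n,j/n]$. Then $\sum_jg_j^2\le n$ and
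$\sum_j|g_j|\le n$. In terms of the order statistics $U_{(j)}$,
\[
S=\frac1n\sum_jg_jU_{(j)}+\frac1n\sum_i\int_{U_i}^1g+\text{constant}.
\]
Fix $i$. Let $0=y_0<y_1<\dots<y_n=1$ be the other $n-1$ points together with the
endpoints, and let $e_j=y_j-y_{j-1}$. As a function of $U_i=s\in(y_{p-1},y_p)$, $S$ has
derivative $(g_p-g(s))/n$. Thus $nS$ equals a term that does not involve $U_i$, plus
\[
\zeta_i(s)=\sum_{j\le p}g_j(e_j-1/n)-g_p(y_p-s)+\int_s^{p/n}g.
\]

Put $t=\log^3M$. Represent the spacings as $e_j=E_j/\sum_{j'}E_{j'}$, with independent
standard exponential variables $E_j$. By Bernstein's inequality and a union bound, outside
an event of probability $Cne^{-t}$,
\[
\max_p\Big|\sum_{j\le p}g_j(E_j-1)\Big|\le Ct\sqrt n,\qquad
\Big|\sum_jE_j-n\Big|\le C\sqrt{nt},\qquad \max_jE_j\le t.
\]
The first two terms of $\zeta_i(s)$ are then $O(t/\sqrt n)$, uniformly in $s$.

Let $d=C\sqrt{t/n}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of
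probability $Ce^{-t}$ we have $|s-p/n|\le d$ for all $i$ and $s$. On the same event, every
interval of length $2d$ contains at most $Cnd$ of the $U_i$ and at most $Cnd$ of the
$U_i'$. The square of the third term is at most $d\int_{|u-s|\le d}g^2$. Its sum over the
points $s=U_i$ and $s=U_i'$ is therefore at most $Cnd^2\le Ct$.

It follows that $\mathcal V\le Ct^2/n^2$ outside an event of probability $Cn^2e^{-t}$.
Also, $\mathcal V\le16n$ always. With $q=11\log M$, these bounds give
$\|\sqrt{\mathcal V}\|_q\le Ct/n$. Now apply \eqref{ES} and Markov's inequality.
\end{proof}

\subsection{The Upper Bound}

Let $M\ge M_0$ now denote the sampler parameter, and let $1\le k\le M$,
$\varepsilon=M^{-1/2}$ and $K=1+K_\mu(\varepsilon)$. It suffices to construct a sampler
with squared Hellinger error $Ck/M$ and expected cost $C(\log M)^5(k+\sqrt k\,K)$. The
argument of E.1 then gives the upper bound.

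\emph{The weight.} Take $w_0$ admissible for $K_\mu(\varepsilon)$, with $\|w_0\|_2\le K$.
Let $h=\varepsilon^{1/\beta}$ and $w=\chi\cdot(w_0*\varphi_h)$, with the kernel used for
\eqref{Kmax}. Then $\|w\|_2\le CK$.

A function bounded by one has $C^\beta$ norm at most $Ch^{-\beta}$ after convolution with
the kernel. By duality, $\|(w_0-\mu)*\varphi_h\|_1\le C\varepsilon h^{-\beta}=C$, and hence
$\|w\|_1\le C$. Since $\|\chi Q\|_{C^\beta}\le C$, the number $\theta=\int Qw$ satisfies
$|\theta-\rho_\mu(F)|\le C\varepsilon$.

\emph{The expansion.} Let $\hat\theta_n=\int\hat Q_nw$, where $\hat Q_n=Q\circ G_n^{-1}$ is
the empirical quantile function of $n$ replications. This statistic is bounded by $C$.

Suppose $\log^4M\le n\le M^2$. With probability at least $1-M^{-11}$, we have
$\sup_u|G_n^{-1}(u)-u|\le C\sqrt{\log M/n}$. Expand $Q$ to first order on the support of
$w$, with error $O(\log M/n)$, and apply Lemma~\ref{vervaat} to $g=wQ'$. With probability
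at least $1-M^{-10}$,
\begin{equation}\label{expand}
|\hat\theta_n-\theta-\bar X_n|\le\Lambda/n,\qquad \Lambda=CK\log^4M.
\end{equation}
Here $\bar X_n=\int g(u)(u-G_n(u))\,du$ is an average of $n$ independent centered
variables, each bounded by $C$.

\emph{The sampler.} Put $B=(\kappa k)^{-1/2}$,
$n_0=\lceil C_2(k\log^4M+\Lambda\sqrt k)\rceil$ and $n_j=2^jn_0$. Let $J$ be the largest
$j$ with $n_j\le M^2$. It exists by \eqref{Kmax}.

Draw a pilot $\theta^\circ$ distributed as $\hat\theta_{n_0}$. For large $C_2$,
\eqref{expand} and Hoeffding's inequality give $|\theta^\circ-\theta|\le B/4$ outside an
event of probability $CM^{-10}$. Let $W_0$ be a new copy of $\hat\theta_{n_0}$ minus
$\theta^\circ$, clipped at $\pm B/2$.

For $1\le j\le J$ we use the antithetic differences of Blanchet et al.\ (2019). Let $W_j$
be $\hat\theta_{n_j}$ minus the average of the two statistics computed from the halves of
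its sample, clipped at $\pm3\Lambda/n_j$. The linear terms in \eqref{expand} cancel, so
clipping occurs with probability at most $3M^{-10}$.

Given $|\theta^\circ-\theta|\le B/4$, the means telescope:
\[
\theta^\circ+\sum_{j=0}^J\E W_j=\E\hat\theta_{n_J}+O(M^{-9})=\rho_\mu(F)+O(M^{-1/2}).
\]
The clipping levels sum to at most $B$ when $C_2$ is large. Apply Lemma~\ref{factory}, add
$\theta^\circ$, and add centered normal noise with variance $\Sigma/k-B^2\ge0$. As in D.2,
the squared Hellinger error is at most $Ck/M$. The expected cost is at most
\[
C(n_0+J\Lambda/B)\le C(\log M)^5(k+\sqrt k\,K).
\]

\emph{CVaR.} Write $\alpha=\alpha_m$ and $v=v_m$. Following Rockafellar and Uryasev (2000),
let
\[
\ell_n(s)=s+\frac1{n(1-\alpha)}\sum_{i=1}^n(L_i-s)_+,\qquad
\hat\theta_n=\min_s\ell_n(s).
\]
The minimum is attained at the sample quantile $\hat v$. The value $\ell_n(v)$ is an average
of bounded independent variables whose mean is the CVaR. If $F_n$ is the empirical
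distribution function, convexity gives
\[
0\le\ell_n(v)-\hat\theta_n\le\frac{|\hat v-v|\,|F_n(v)-\alpha|}{1-\alpha}.
\]
By Hoeffding's inequality, the right side is at most $C\log M/n$ with probability at least
$1-M^{-10}$. So \eqref{expand} holds with $K=1$, and the same sampler applies. \qed

\subsection{Proof of Corollary \ref{classes}}

(i) In this case $K_\mu$ is bounded by the $L^2$ norm of the density.

(ii) The upper bound follows from \eqref{Kmax}. Suppose $\mu$ has an atom of mass $p$. Test
with a nonnegative bump of height one and width $h=(C\varepsilon/p)^{1/\beta}$ centered at
the atom. Every admissible $w$ then satisfies $p/2\le C\sqrt h\,\|w\|_2$. So
$K_\mu(\varepsilon)$ has order $\varepsilon^{-1/(2\beta)}$.

(iii) By Theorem~\ref{risk} and the monotonicity of $K_\mu$, we have $\cR_\mu=N^{1+o(1)}$
exactly when $K_\mu(\varepsilon)\le\varepsilon^{-o(1)}$. Now take a nonnegative kernel
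$\varphi$. Then
\[
K_\mu(Ch)\le\|\mu*\varphi_h\|_2\le K_\mu(h^{\beta+1})+C.
\]
The first inequality uses $w=\mu*\varphi_h$. For the second, any $w$ admissible at
$h^{\beta+1}$ satisfies $\|(\mu-w)*\varphi_h\|_\infty\le C$, and $\mu*\varphi_h$ has bounded
support.

The condition is therefore $\|\mu*\varphi_h\|_2\le h^{-o(1)}$. Finally,
$h\|\mu*\varphi_h\|_2^2$ lies between $c\,(\mu\otimes\mu)\{|u-u'|\le ch\}$ and
$C\,(\mu\otimes\mu)\{|u-u'|\le Ch\}$. \qed

\end{document}
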